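# The Limits of Following Concave Directions in Continuous Submodular Maximization

Claude

*Autonomous unpublished manuscript*

## Abstract

Continuous DR-submodular functions are *up-concave*, that is, concave along non-negative directions. This is the only consequence of diminishing returns (DR) used in the $1/e$ guarantee of the Shrunken Frank-Wolfe algorithm for non-monotone maximization over down-closed convex sets. The ratio for DR-submodular objectives has since been raised above $0.464$.

We show that almost none of this improvement is available from up-concavity. Achieving the ratio $0.376$ for smooth non-negative up-concave functions takes exponentially many value and gradient queries. This holds under a single cardinality constraint, and for objectives that are pointwise infima of non-negative DR-submodular functions. On the unit box, where DR-submodular functions admit the ratio $1/2$, we rule out $0.492$. Finally, we give an algorithm with ratio $0.368>1/e$ for all smooth non-negative up-concave functions. The optimal ratio for this class under down-closed constraints therefore lies in $[0.368,0.376]$.

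## 1. Introduction

Consider the problem

$$\max_{\mathbf x\in\mathcal P} f(\mathbf x),\tag{P}$$

where $f:[0,1]^n\to\mathbb R_+$ is smooth and $\mathcal P\subseteq[0,1]^n$ is compact, convex and down-closed. A twice differentiable function is DR-submodular if no entry of its Hessian is positive. We study two larger classes.

**Definition 1 (Up-concavity).** A function on a cube is *up-concave* if it is concave on every segment $[\mathbf x,\mathbf y]$ with $\mathbf x\le\mathbf y$.

**Definition 2 (DR envelope).** A function on a cube is a *DR envelope* if it is the pointwise infimum of a family of non-negative DR-submodular functions.

DR-submodular functions are up-concave, and infima preserve concavity on a segment. Hence DR envelopes are up-concave. They arise whenever a decision is evaluated in the worst of several scenarios.

**What Concave Directions Provide.** Bian, Buhmann and Krause (2020) build their Frank-Wolfe variants on the principle of following concave directions. They note in their Section 5.2 that up-concavity is weaker than DR-submodularity. Nevertheless, their analysis of `Shrunken FW` (Section 8.2) uses only up-concavity, non-negativity and smoothness. It therefore gives the ratio $1/e\approx0.3679$ for the whole class of Definition 1.

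**How Much More Can They Provide?** One might hope that a better choice of directions, step sizes or starting points would recover the ratios now known for DR-submodular functions. We prove that no method relying on these three assumptions can gain even $0.01$ over $1/e$. We also prove that a small gain is possible.

**Organization of the Paper.** Section 2 reviews earlier work and lists our results. Section 3 develops a method for constructing hard DR envelopes. Sections 4 and 5 apply it to a cardinality constraint and to the box. Section 6 presents the algorithm, and Section 7 concludes. Proofs omitted from the text are in the appendix.

## 2. Background and Related Work

**Notation.** Inequalities between vectors, the product $\odot$, and scalar functions applied to vectors are coordinate-wise. Norms are Euclidean. We write $\mathbf x^*$ for a maximizer of (P) and $D$ for the diameter of $\mathcal P$. The gradient of $f$ is $L$-Lipschitz and has norm at most $\Lambda$.

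A *query* at any point of $[0,1]^n$, feasible or not, returns the exact value and gradient of $f$. In the lower bounds, the algorithm knows $\mathcal P$, may be randomized, and has unlimited computation. Its output must be feasible.

### 2.1 Non-Monotone DR-Submodular Maximization

`Shrunken FW` (Bian et al., 2017) adapts the measured continuous greedy algorithm of Feldman et al. (2011). For DR-submodular functions, the ratio has since risen to $0.401$ (Buchbinder and Feldman, 2024), $4/9$ (Aggarwal and Lu, 2026) and $2\sqrt3-3>0.4641$ (Aggarwal and Du, 2026). Aggarwal and Lu also rule out $0.4705$, and Chen et al. (2026) characterize the optimal constant by a variational problem. On a box the optimal ratio is $1/2$ (Feige et al., 2011; Bian et al., 2019; Niazadeh et al., 2020).

### 2.2 Up-Concave Maximization

Up-concave objectives occur in risk-sensitive and robust optimization (Wilder, 2018; Staib et al., 2019), and as sums of DR-submodular and concave functions (Mitra et al., 2021). Pedramfar and Aggarwal (2024) show that the standard DR-submodular ratios extend to up-concave functions, both for monotone objectives and for non-monotone objectives over general convex sets.

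For (P), the best ratio we know of for up-concave functions was $1/e$. The best hardness bounds were those inherited from DR-submodular functions.

### 2.3 Symmetry Gaps

Our lower bounds follow the symmetry-gap method of Feige et al. (2011) and Vondrák (2013). A good solution is hidden at random, and a slowly varying cutoff makes the objective independent of that solution near symmetric points. Chen et al. (2026) replace group symmetry by a first-order balance condition, which they impose on one DR-submodular function at all symmetric points.

Our departure is to use a different DR-submodular function at each symmetric point, and to require balance only at that point.

### 2.4 Our Contributions

The table gives bounds on the optimal ratio for non-negative, non-monotone objectives.

| Constraint | DR-submodular | Up-concave, previously | Up-concave, this paper |
|---|---|---|---|
| Down-closed | $[0.4641,\,0.4705]$ | $[1/e,\,0.4705]$ | $[0.368,\,0.376]$ |
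| Box | $1/2$ | $[1/e,\,1/2]$ | $[0.368,\,0.492]$ |

**Near-optimality of `Shrunken FW`.** Its ratio is within $0.01$ of optimal for the class covered by its analysis (Theorem 6).

**Separation from DR-submodularity.** DR envelopes are strictly harder to maximize than DR-submodular functions, with or without a constraint (Theorems 6 and 9). To our knowledge, these are the first separations between the approximability of up-concave and DR-submodular functions.

**An algorithm beyond $1/e$.** The hardness bound cannot be lowered all the way to $1/e$ (Theorem 12).

## 3. Constructing Hard DR Envelopes

### 3.1 Admissible Profiles

Fix rational densities $\pi_1,\pi_2\in(0,1)$. Split the $n$ coordinates into public blocks $V_1,V_2$, whose sizes are fixed positive rational fractions of $n$. A *hidden set* is a union $O=O_1\cup O_2$ with $O_j\subset V_j$ and $|O_j|=\pi_j|V_j|$. We consider only $n$ for which all these sizes are integers.

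The objective will depend on $\mathbf x$ through

$$\mathbf z(\mathbf x)=(s,a,y,b)\in[0,1]^4,$$

the averages of $\mathbf x$ over $O_1$, $V_1\setminus O_1$, $O_2$ and $V_2\setminus O_2$. The indicator $\mathbf 1_O$ corresponds to $\mathbf z^*=(1,0,1,0)$. The block averages

$$m(\mathbf z)=(m_1,m_2)=\big(\pi_1s+(1-\pi_1)a,\ \pi_2y+(1-\pi_2)b\big)$$

do not depend on $O$.

For $\tau=(\sigma,t)\in[0,1]^2$, let $\hat\tau=(\sigma,\sigma,t,t)$. Define $\Pi\mathbf z=\widehat{m(\mathbf z)}$. This linear map has non-negative coefficients and maps the cube into itself.

**Definition 3 (Admissible profile).** A function $G:[0,1]^2\to\mathbb R$ is *admissible* if there are polynomials $M_\tau(\mathbf z)$, for $\tau\in[0,1]^2$, with uniformly bounded degrees and coefficients, such that:

- **(a)** $M_\tau$ is non-negative and DR-submodular on $[0,1]^4$, and $M_\tau(\mathbf z^*)\ge1$.
- **(b)** $M_\tau(\hat\tau')\ge G(\tau')$ for all $\tau'$, with equality at $\tau'=\tau$.
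- **(c)** At the point $\hat\tau$, we have $(1-\pi_1)\partial_sM_\tau=\pi_1\partial_aM_\tau$ and $(1-\pi_2)\partial_yM_\tau=\pi_2\partial_bM_\tau$.

Condition (c) says that $M_\tau$ and $M_\tau\circ\Pi$ have the same gradient at $\hat\tau$. The profile $G$ describes what an algorithm will see, while the hidden solution has value about one or more.

### 3.2 From Profiles to Query Lower Bounds

**Lemma 4 (Flattening).** Let $G$ be admissible and $\epsilon>0$. There are $\rho>0$ and a $C^\infty$ DR envelope $F$ on $[0,1]^4$ such that $F(\mathbf z^*)\ge1-\epsilon$ and

$$F(\mathbf z)=F(\Pi\mathbf z)\le G(m(\mathbf z))+\epsilon\qquad\text{whenever }\|\mathbf z-\Pi\mathbf z\|\le\rho.$$

**Proposition 5 (Hiding).** Let $G$ be admissible and let $\alpha>\alpha_0$ be constants. Suppose that, for each $n$, the set $\mathcal P$ contains the indicators of all hidden sets, and $G\le\alpha_0$ at the block averages of every point of $\mathcal P$.

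Then there is $c>0$ with the following property for all large $n$. For every algorithm making at most $e^{cn}$ queries, there is a $C^\infty$ DR envelope $f$ on which its output satisfies

$$\mathbb E f(\mathbf x_{\rm out})<\alpha f(\mathbf x^*).$$

Moreover, $f(\mathbf x^*)\ge1/2$, $\Lambda=O(n^{-1/2})$ and $L=O(1/n)$.

Both statements are proved in Appendix A. Since $D\le\sqrt n$, the quantities $\Lambda D/f(\mathbf x^*)$ and $LD^2/f(\mathbf x^*)$ are bounded independently of $n$. Thus `Shrunken FW` approaches its guarantee on these instances in a number of iterations independent of $n$.

## 4. Inapproximability under a Cardinality Constraint

**Theorem 6 (Hardness, down-closed setting).** There is $c>0$ such that, for infinitely many $n$ and a suitable integer $B$, no algorithm making at most $e^{cn}$ queries achieves expected ratio $0.376$ for $C^\infty$ DR envelopes over

$$\mathcal P=\Big\{\mathbf x\in[0,1]^n:\sum\nolimits_i x_i\le B\Big\}.$$

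The hard instances satisfy the regularity bounds of Proposition 5.

The hidden set will contain a tiny part of $V_1$ and almost all of $V_2$. A related pairing of a small and a large coordinate appears in Aggarwal and Du (2026, Theorem 3.4). We first describe the profile as a function of the average $t$ of the second block.

### 4.1 A One-Dimensional Profile

Put

$$\gamma=\tfrac56-\tfrac1{\sqrt2}\approx0.12623,\qquad \beta=\tfrac1{\sqrt2}-\tfrac14\approx0.45711,\qquad v=\tfrac23e^{-\beta}\approx0.42208,$$

and define

$$g(t)=\begin{cases}\gamma+(\beta+\frac12)t-\frac34t^2,&0\le t\le\frac13,\\[2pt] (1-t)\big(1+\ln\frac{v}{1-t}\big),&\frac13\le t\le1-v,\\[2pt] v-\frac34(t-1+v)^2,&1-v\le t\le1.\end{cases}$$

Since $\gamma+\beta=7/12$, the first two pieces meet with value $\frac23(1-\beta)$ and slope $\beta$. The last two meet with value $v$ and slope $0$. So $g$ is $C^1$, and $g''\le-3/2$ on each piece. It follows that $\gamma\le g\le v$ and $|g'|\le1$. The tangent $T_t(y)=g(t)+g'(t)(y-t)$ satisfies

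$$T_t(y)-\tfrac34(y-t)^2\ge g(y)\qquad(0\le y\le1).\tag{1}$$

**Lemma 7.** For each $t\in[0,1]$ there are $\lambda\in[0,\frac34]$ and $\mu\in[0,1]$ such that

$$N_t(s,y,b)=T_t(y)+(t-b)\big(\lambda(y-t)+\mu s\big)$$

satisfies $N_t(1,1,0)\ge1$ and $N_t\ge\gamma(1-s)$ on $[0,1]^3$.

**Proof sketch of Lemma 7.** It suffices to check vertices, and two of them are critical.

The vertex $(1,1,1)$ requires $g+(1-t)g'\ge1-t$. This is the progress inequality of `Shrunken FW`. Its least solution starting from zero is $-(1-t)\ln(1-t)$, whose maximum is $1/e$.

The vertex $(1,0,1)$ is incomparable with the hidden solution and plays no role in the analysis of `Shrunken FW`. Non-negativity there is the reason for the initial quadratic piece. The full proof is in Appendix B.1.

### 4.2 Adding the Sparse Block

Let $q\ge2$ be an integer, and set $k=q^2$, $\pi_1=1/k$ and $\pi_2=1-1/k$. Define

$$H(\sigma,t)=q\sigma(2-\sigma)+\frac{3-t^2}{q},\qquad G_0(\sigma,t)=g(t)+H(\sigma,t)-\gamma(1-\sigma)^k .$$

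The term $H$ will be negligible on the feasible set, but it makes the profile saturate when $\sigma$ is large. Up to an additive constant, the last term comes from a coverage function, an ingredient also used by Oveis Gharan and Vondrák (2011).

**Proposition 8.** The profile $G=\min\{1,G_0\}$ is admissible.

The proof is in Appendix B.2.

**Proof of Theorem 6.** Take $|V_2|=|V_1|/q^3$, and let $B$ be the size of a hidden set. Then $B\le(1+1/q)|V_1|/k$. Every feasible point therefore has first block average $\sigma\le(1+1/q)/k$. At such a point,

$$G\le v+\frac7q-\gamma\Big(1-\frac{1+1/q}{k}\Big)^{k}.$$

As $q\to\infty$, the right-hand side tends to

$$v-\gamma/e=0.3756\ldots<0.376.$$

Fix a sufficiently large $q$ and apply Proposition 5. ∎

## 5. Inapproximability under a Box Constraint

**Theorem 9 (Hardness, box setting).** There is $c>0$ such that, for infinitely many $n$, no algorithm making at most $e^{cn}$ queries achieves expected ratio $0.492$ for $C^\infty$ DR envelopes over $[0,1]^n$. The hard instances satisfy the regularity bounds of Proposition 5.

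The profile is a minimum of three quadratics. Each of the first two is admissible by itself. The third lowers the peak of their minimum, and needs polynomials $M_\tau$ only where it is the smallest of the three.

**Proposition 10.** Let $\pi_1=1/3$ and $\pi_2=2/3$, and write $w=1-t$. The following profile is admissible:

$$G(\sigma,t)=\min\Big\{3\sigma w,\ \ \tfrac32(1-\sigma)(1-w),\ \ \frac{29-27(\sigma-w)^2}{59}\Big\}.$$

The proof is in Appendix B.3.

**Proof of Theorem 9.** We have $G\le29/59<0.492$ everywhere. Apply Proposition 5 with blocks of equal size. ∎

## 6. An Algorithm for Non-Monotone Up-Concave Maximization

### 6.1 Look Ahead along the Path

Lu et al. (2026) obtain the ratio $1/e$ by associating the path $\mathbf 1-e^{-t\mathbf p}$ with a state $\mathbf p\in\mathcal P$, and updating the state by online linear optimization. We keep this scheme and make two changes. The path initially heads towards level $1/2$ instead of level $1$. Its initial progress is then bounded using the value at a *later* point of the same path.

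Let $\delta=1/6$ and define

$$\mathbf x_t(\mathbf p)=\begin{cases}\frac12(\mathbf 1-e^{-2t\mathbf p}),&t\le\delta,\\ \mathbf 1-e^{-t\mathbf p}\odot\cosh(\delta\mathbf p),&t>\delta,\end{cases}\qquad \mathbf d_t=\begin{cases}\mathbf 1-2\mathbf x_t,&t\le\delta,\\ \mathbf 1-\mathbf x_t,&t>\delta.\end{cases}$$

The path is continuous, with $\dot{\mathbf x}_t=\mathbf p\odot\mathbf d_t$ for $t\ne\delta$, and $\mathbf 0\le\mathbf d_t\le\mathbf 1$. Hence $\mathbf 0\le\mathbf x_t\le t\mathbf p$, so $\mathbf x_t\in\mathcal P$ for $t\in[0,1]$.

Let $\omega(t)=e^{2t-\delta}$ for $t\le\delta$, and $\omega(t)=e^t$ otherwise. Set

$$J=\tfrac58(\delta e^\delta-\sinh\delta)\approx0.018409,\qquad \nu=\frac{J}{e^{2/3}-J}\approx0.009542,$$

$$\mathbf h(\mathbf p)=\frac1e\int_0^1\omega(t)\big(1+\nu\,[t\le\tfrac23]\big)\,\nabla f(\mathbf x_t)\odot\mathbf d_t\,dt,\tag{2}$$

where $[\cdot]$ is the indicator of a condition.

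**Lemma 11.** If $f$ is non-negative, $C^1$ and up-concave, then for all $\mathbf p,\mathbf o\in[0,1]^n$,

$$f(\mathbf x_1(\mathbf p))+\langle\mathbf h(\mathbf p),\mathbf o-\mathbf p\rangle\ge0.368\,f(\mathbf o).$$

**Algorithm 1: `Look-Ahead Ascent`**

1. Set $\mathbf p^0=\mathbf 0$ and $\eta=D/(\Lambda\sqrt K)$.
2. For $j=0,\dots,K-1$:
   - Compute $\mathbf h^j$ from (2) at $\mathbf p^j$, with $\nabla f(\mathbf x_t)$ replaced by $\nabla f(\mathbf x_{\lfloor Kt\rfloor/K})$.
   - Let $\mathbf p^{j+1}$ be the projection of $\mathbf p^j+\eta\mathbf h^j$ onto $\mathcal P$.
3. Output the best of the points $\mathbf x_1(\mathbf p^j)$, $0\le j<K$.

**Theorem 12 (Approximation guarantee).** Let $f$ be non-negative and up-concave. Algorithm 1 makes $O(K^2)$ queries, all inside $\mathcal P$, and returns a feasible point with

$$f(\mathbf x_{\rm out})\ge0.368\,f(\mathbf x^*)-\frac{\Lambda D}{\sqrt K}-\frac{LD^2}{K}.$$

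Both statements are proved in Appendix C.

### 6.2 Remarks on the Oracle Model

The proofs of Theorems 6 and 9 apply to any oracle whose answer is determined by $f$ on an arbitrarily small neighborhood of the query. In particular, higher derivatives do not help.

It does matter that the oracle exposes the envelope and not its individual components. Aggarwal and Du (2026, Theorem 4.2) prove an analogue of Lemma 11 for DR-submodular functions, with constant $2\sqrt3-3$ and an output map independent of the objective. For a finite minimum whose components can be queried separately, their inequality can be applied to the component that is active at the output.

## 7. Conclusion

Under down-closed constraints, concavity along non-negative directions supports a ratio between $0.368$ and $0.376$. Thus `Shrunken FW` extracts nearly everything its hypotheses allow, and the larger ratios known for DR-submodular functions require further structure. The ratio $1/2$ on a box also requires more than up-concavity.

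We have not determined either threshold exactly. The remaining interval is narrow for down-closed constraints and still wide for the box.

# Appendix

## A. Proofs for the Construction of Hard DR Envelopes

### A.1 Proof of Lemma 4

Constants denoted by $C$, $C'$ or $O(\cdot)$ are independent of $\tau$, of $\mathbf z$, and of a parameter $\eta\in(0,1)$ chosen below.

**Step 1: flatten each polynomial.** Let $R_\tau=M_\tau-M_\tau\circ\Pi$ and $r=\|\mathbf z-\hat\tau\|$. By (c), $R_\tau$ and its gradient vanish at $\hat\tau$. The uniform bounds on the polynomials give

$$|R_\tau|\le Cr^2,\qquad\|\nabla R_\tau\|\le Cr,\qquad|R_\tau(\mathbf z)|\le C\|\mathbf z-\Pi\mathbf z\|.\tag{3}$$

Fix a smooth $\zeta:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,-1]$ and $1$ on $[0,\infty)$. Put $\theta(\mathbf z)=\zeta(\eta\ln r)$, with $\theta(\hat\tau)=0$. Then $\theta=0$ for $r\le r_0:=e^{-1/\eta}$, and $\theta=1$ for $r\ge1$. Moreover, $\|\nabla\theta\|=O(\eta/r)$ and $\|\nabla^2\theta\|=O(\eta/r^2)$.

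Let $W(\mathbf z)=4-(m_1+m_2)^2\in[0,4]$. Every entry of its Hessian is a strictly negative constant. Define

$$\widetilde M_\tau(\mathbf z)=M_\tau(\Pi\mathbf z)+\theta(\mathbf z)R_\tau(\mathbf z)+\eta\|\Pi\mathbf z-\hat\tau\|^2+C'\eta W(\mathbf z).$$

The product rule and (3) yield

$$\nabla^2\widetilde M_\tau=(1-\theta)\nabla^2(M_\tau\circ\Pi)+\theta\nabla^2M_\tau+O(\eta)+C'\eta\nabla^2W.$$

The first two terms are entry-wise non-positive, by (a) and because $\Pi$ has non-negative entries. So $\widetilde M_\tau$ is DR-submodular once $C'$ is large enough. Fix such a $C'$, and then fix $\eta$ with $4C'\eta\le\epsilon/2$.

We have $\widetilde M_\tau\ge(1-\theta)M_\tau\circ\Pi+\theta M_\tau\ge0$. Also,

$$\|\mathbf z^*-\hat\tau\|^2=(1-\sigma)^2+\sigma^2+(1-t)^2+t^2\ge1.$$

Hence $\theta(\mathbf z^*)=1$ and $\widetilde M_\tau(\mathbf z^*)\ge1$.

**Step 2: take the infimum.** The function $F_0=\inf_\tau\widetilde M_\tau$ is a DR envelope with $F_0(\mathbf z^*)\ge1$. It is Lipschitz, because the gradients of the $\widetilde M_\tau$ are uniformly bounded.

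Set $2\rho=\min\{r_0/2,\ \eta r_0^2/(4C)\}$. We claim that

$$F_0(\mathbf z)=G(m(\mathbf z))+C'\eta W(\mathbf z)\qquad\text{if }\|\mathbf z-\Pi\mathbf z\|\le2\rho.\tag{4}$$

The choice $\tau=m(\mathbf z)$ has $\theta=0$ and attains the right-hand side. For any other $\tau$, condition (b) gives $M_\tau(\Pi\mathbf z)\ge G(m(\mathbf z))$. It remains to check that

$$\theta R_\tau+\eta\|\Pi\mathbf z-\hat\tau\|^2\ge0.$$

This is clear if $r\le r_0$. Otherwise $\|\Pi\mathbf z-\hat\tau\|\ge r_0/2$, while $|R_\tau|\le2C\rho\le\eta r_0^2/4$ by (3). This proves (4).

**Step 3: smooth.** Let $\mathbf U$ have a $C^\infty$ density with compact support in $(0,1)^4$. For $0<\xi\le\rho/2$, set

$$F(\mathbf z)=\mathbb E\,F_0\big((1-\xi)\mathbf z+\xi\mathbf U\big).$$

This function is $C^\infty$, and $|F-F_0|\le\epsilon/2$ for small $\xi$.

If $\|\mathbf z-\Pi\mathbf z\|\le\rho$, then (4) applies to every point inside the expectation, since $\|\mathbf U-\Pi\mathbf U\|\le2$. The right-hand side of (4) depends only on $m$. Therefore $F(\mathbf z)=F(\Pi\mathbf z)$, and the two inequalities of the lemma follow.

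It remains to show that $F$ is a DR envelope. Fix $\mathbf z_0$ and $\epsilon'>0$. By continuity and compactness, the minimum of finitely many $\widetilde M_\tau$ is within $\epsilon'$ of $F_0$ everywhere. Let $\tau(\mathbf U)$ be the first index attaining this finite minimum at $(1-\xi)\mathbf z_0+\xi\mathbf U$. The function

$$\mathbf z\mapsto\mathbb E\,\widetilde M_{\tau(\mathbf U)}\big((1-\xi)\mathbf z+\xi\mathbf U\big)$$

is non-negative and DR-submodular. It dominates $F$, and exceeds $F$ by at most $\epsilon'$ at $\mathbf z_0$. So $F$ is the infimum of such functions. ∎

### A.2 Proof of Proposition 5

Choose $\epsilon\in(0,1/2]$ with $\alpha_0+2\epsilon<\alpha(1-\epsilon)$, and take $F$ and $\rho$ from Lemma 4. Define

$$f_O(\mathbf x)=F(\mathbf z(\mathbf x)),\qquad f_0(\mathbf x)=F(\Pi\mathbf z(\mathbf x)).$$

Both are smooth DR envelopes, because linear maps with non-negative coefficients preserve DR-submodularity. The function $f_0$ does not depend on $O$, and is at most $\alpha_0+\epsilon$ on $\mathcal P$. In contrast, $f_O(\mathbf 1_O)\ge1-\epsilon$. The linear map $\mathbf x\mapsto\mathbf z(\mathbf x)$ has norm $O(n^{-1/2})$, which gives the bounds on $\Lambda$ and $L$.

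Draw $O$ uniformly at random. We use the following inequality of Hoeffding (1963). If $j$ numbers are sampled without replacement from a population in $[0,1]$, their mean deviates from the population mean by at least $u$ with probability at most $2e^{-2ju^2}$.

For fixed $\mathbf x$, each coordinate of $\mathbf z(\mathbf x)-\Pi\mathbf z(\mathbf x)$ is such a deviation, with $j=\Omega(n)$. Taking $u=\rho/2$ gives a constant $c>0$ with

$$\Pr\big[\|\mathbf z(\mathbf x)-\Pi\mathbf z(\mathbf x)\|\ge\rho\big]\le8e^{-2cn}.$$

Outside this event, $f_O$ and $f_0$ agree on a neighborhood of $\mathbf x$.

Fix the algorithm's random bits and run it on $f_0$. Its queries and output do not depend on $O$. With probability at least $1-16e^{-cn}$, the two functions agree near all these points. In that case the run on $f_O$ is identical, by induction on the queries, and its output has value at most $\alpha_0+\epsilon$.

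Averaging over the random bits and $O$ gives, for large $n$,

$$\mathbb E f_O(\mathbf x_{\rm out})\le\alpha_0+\epsilon+16e^{-cn}\max F<\alpha(1-\epsilon).$$

Some fixed $O$ satisfies the same bound. ∎

## B. Proofs of Admissibility

### B.1 Proof of Lemma 7

We first show that

$$\Delta_1(t):=T_t(1)-(1-t)\ge0,\qquad \Delta_2(t):=\Delta_1(t)+t\big(\tfrac34(1-t)-g'(t)\big)\ge0.$$

On $[0,\frac13]$, substitution gives

$$\Delta_1=\tfrac34\big(t-\tfrac13\big)^2,\qquad\Delta_2=\tfrac1{12}\big(1-3\sqrt2\,t\big)^2.$$

On the middle piece $\Delta_1=0$. On the last piece $\Delta_1'=1-\frac32(1-t)>0$. The function $\frac34(1-t)-g'(t)$ is increasing, and equals $\frac12-\beta>0$ at $t=\frac13$. Both inequalities follow.

Fix $t$ and write $T=T_t$. Let $\kappa=0$ if $T(1)\ge1$, and let $\kappa=(1-T(1))/t$ otherwise. In the second case, $\Delta_1\ge0$ ensures that $t>0$ and $\kappa\le1$.

Choose $\lambda\in[0,\frac34]$ and $\mu\ge0$ with $\lambda(1-t)+\mu=\kappa$, taking $\lambda$ as large as possible. Then $\mu\le1$, and either $\mu=0$ or $\lambda=\frac34$. By construction,

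$$N_t(1,1,0)=T(1)+t\kappa\ge1.$$

The function $N_t-\gamma(1-s)$ is multilinear, so it suffices to check its sign at the vertices.

- If $s=0$ and $y=b$, then $N_t=T(y)-\lambda(y-t)^2\ge g(y)\ge\gamma$ by (1).
- If $s=0$ and $y\ne b$, then $N_t=T(y)+\lambda t(1-t)\ge\gamma$.
- If $s=1$ and $b=0$, then $N_t(1,y,0)\ge N_t(0,y,0)\ge0$.
- At $(1,1,1)$, we have $N_t=T(1)-(1-t)\kappa\ge\Delta_1(t)\ge0$.

At the remaining vertex, $N_t(1,0,1)=T(0)+(1-t)(\lambda t-\mu)$. This is positive if $\mu=0$. Otherwise $\lambda t-\mu=\frac34-\kappa$ and $t\kappa=1-T(1)$, with $t>0$. Then

$$t\,N_t(1,0,1)=tT(0)+(1-t)T(1)-(1-t)+\tfrac34t(1-t)=\Delta_2(t)\ge0.\qquad∎$$

### B.2 Proof of Proposition 8

If $G_0(\tau)\ge1$, take $M_\tau\equiv1$.

Otherwise, $g\ge\gamma$ implies $H(\tau)<1$, and so $\sigma<1/q$. Let $H_\tau$ be the tangent plane of $H$ at $\tau$. With $\lambda$ and $\mu$ from Lemma 7, set

$$M_\tau(\mathbf z)=T_t(m_2)+H_\tau(m_1,m_2)+(t-b)\big(\lambda(y-t)+\mu(s-\sigma)\big)-\gamma(1-s)(1-a)^{k-1}.$$

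For fixed $q$, the degrees and coefficients are uniformly bounded.

**(a)** The first two terms are affine. The only second derivatives of the third are $-\lambda$ and $-\mu$. All second derivatives of the fourth are non-positive on the cube. So $M_\tau$ is DR-submodular.

Since $H$ is concave, $H_\tau\ge H\ge2/q$ on $[0,1]^2$. Moreover,

$$|T_t(m_2)-T_t(y)|\le1/k\le1/q,\qquad|(t-b)\mu\sigma|\le1/q.$$

Therefore $M_\tau\ge N_t-\gamma(1-s)$. Lemma 7 now gives $M_\tau\ge0$ and $M_\tau(\mathbf z^*)\ge1$.

**(b)** For $\tau'=(\sigma+u,t+w)$,

$$M_\tau(\hat\tau')-G_0(\tau')=\big[T_t(t+w)-\lambda w^2-g(t+w)\big]+\big[qu^2+w^2/q-\mu uw\big].$$

The first bracket is non-negative by (1). The second is non-negative because $qu^2+w^2/q\ge2|uw|$. Both vanish at $\tau'=\tau$, where $G=G_0$.

**(c)** The first two terms are functions of $m$, so they satisfy (c). The third has zero gradient at $\hat\tau$. When $s=a$, the derivative of the fourth in $a$ is $k-1$ times its derivative in $s$, as required. ∎

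### B.3 Proof of Proposition 10

Put $c=1-b$ and $u=1-y$. Then $m_1=(s+2a)/3$ and $1-m_2=(c+2u)/3$. The point $\mathbf z^*$ has $s=c=1$ and $a=u=0$. The point $\hat\tau$ has $s=a=\sigma$ and $c=u=w$. Condition (c) reads $\partial_a=2\partial_s$ and $\partial_u=2\partial_c$.

If the first or second expression attains the minimum at $\tau$, take respectively

$$M_\tau=sc+2au\qquad\text{or}\qquad M_\tau=(1-a)(1-u)+\tfrac12(1-s)(1-c).$$

Each is non-negative, is DR-submodular in $(s,a,y,b)$, and equals one at $\mathbf z^*$. At every symmetric point, each agrees with the corresponding expression and satisfies (c).

Suppose now that the third expression attains the minimum. Put $\xi_1=9(4w-\sigma)$ and $\xi_2=9(4\sigma-w)$, and define

$$59M_\tau=29+27(2sc-sa-cu)-\xi_1(s-a)-\xi_2(c-u).$$

In the variables $(s,a,y,b)$, its quadratic part is $-27(2sb+sa+by)$, so it is DR-submodular. It agrees with the third expression at every symmetric point, which gives (b).

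At $\hat\tau$, the derivatives of $59M_\tau$ in $s$ and $a$ are $18(w-\sigma)$ and $36(w-\sigma)$. Those in $c$ and $u$ are their negatives. This gives (c).

To prove the rest of (a), let $S=\sigma+w$ and $d=\sigma-w$. Comparing the third expression with the other two yields

$$177S^2\ge116+69d^2,\qquad177(2-S)^2\ge232-39d^2.\tag{5}$$

The second inequality implies $S<1$. Adding $13$ times the first to $23$ times the second gives $(9S-8)(3S-5)\ge0$. Hence $S\le8/9$, and

$$59M_\tau(\mathbf z^*)=83-27S\ge59.$$

The first inequality in (5) now gives $69d^2\le\big(177-116\cdot\frac{81}{64}\big)S^2$, that is, $d^2\le\frac7{16}S^2$. In particular $|d|\le\frac23S$. Since $\xi_{1,2}=\frac12(27S\mp45d)$,

$$|\xi_1|+|\xi_2|=\max\{27S,45|d|\}\le27,\qquad\xi_1,\xi_2\ge-\tfrac43.$$

As $M_\tau$ is multilinear, we check non-negativity at the vertices. If $2sc-sa-cu\ge0$, then $59M_\tau\ge2$. There are two other cases:

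- If $s=a=1$ and $c=0$, then $59M_\tau=2+\xi_2u>0$.
- If $c=u=1$ and $s=0$, then $59M_\tau=2+\xi_1a>0$. ∎

## C. Proofs for Non-Monotone Up-Concave Maximization

### C.1 Proof of Lemma 11

We use the extrapolation argument from the analysis of `Shrunken FW`. Let $\Phi$ be non-negative and up-concave on a unit cube, and let $\lambda\in[0,1]$. Then

$$\Phi(\mathbf u')\ge\lambda\Phi(\mathbf u)\quad\text{if }\ \lambda(\mathbf 1-\mathbf u)\le\mathbf 1-\mathbf u'\le\mathbf 1-\mathbf u\ \text{ or }\ \lambda\mathbf u\le\mathbf u'\le\mathbf u.\tag{6}$$

Indeed, for $\lambda<1$ the point $\mathbf u''=\mathbf u+(\mathbf u'-\mathbf u)/(1-\lambda)$ lies in the cube and is comparable with $\mathbf u$. We have $\mathbf u'=\lambda\mathbf u+(1-\lambda)\mathbf u''$, so concavity and $\Phi(\mathbf u'')\ge0$ give (6). The case $\lambda=1$ is trivial.

Write $f^\circ=f(\mathbf o)$, and define on $[0,1]^{2n}$

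$$\Phi(\mathbf u,\mathbf w)=f\big((\mathbf 1-\mathbf o)\odot\mathbf u+\mathbf o\odot\mathbf w\big).$$

This function is non-negative and up-concave, with $\Phi(\mathbf x,\mathbf x)=f(\mathbf x)$ and $\Phi(\mathbf 0,\mathbf 1)=f^\circ$. Two applications of (6) give

$$\Phi(\mathbf u,\mathbf w)\ge(1-\max\nolimits_iu_i)(\min\nolimits_iw_i)\,f^\circ.\tag{7}$$

Let $\ell_t$ be the value of a coordinate of $\mathbf x_t$ when $p_i=1$. Each coordinate is nondecreasing in $p_i$, so $\mathbf x_t\le\ell_t\mathbf 1$. Put

$$\mathbf y=\mathbf x_{2/3},\qquad\ell=\ell_{2/3}=1-\tfrac12\big(e^{-1/2}+e^{-5/6}\big)<\tfrac12,\qquad\Xi=f(\mathbf y)-\tfrac14f^\circ.$$

**Claim 13.** For $t\le\delta$,

$$2\Phi(\mathbf x_t,\tfrac12\mathbf 1)\ge(1-\ell_t)f^\circ+\tfrac54t\,\Xi.$$

*Proof.* If $\Xi<0$, this follows from (7). Assume $\Xi\ge0$.

The point $(\mathbf y,\frac12\mathbf 1)$ is the midpoint of the comparable points $(\mathbf y,\mathbf y)\le(\mathbf y,\mathbf 1-\mathbf y)$. By (7) and $\ell(1-\ell)\le\frac14$,

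$$2\Phi(\mathbf y,\tfrac12\mathbf 1)\ge f(\mathbf y)+(1-\ell)^2f^\circ\ge(1-\ell)f^\circ+\Xi.$$

Also $2\Phi(\mathbf 0,\frac12\mathbf 1)\ge f^\circ$. With $\theta=\frac32t$, concavity between these two points gives

$$2\Phi(\theta\mathbf y,\tfrac12\mathbf 1)\ge(1-\theta\ell)f^\circ+\theta\,\Xi.\tag{8}$$

Regard the $i$th coordinates as functions of $p=p_i$. Then

$$\frac{\partial y_i}{\partial p}=\tfrac14e^{-p/2}+\tfrac5{12}e^{-5p/6}\le\tfrac23e^{-p/2},\qquad\frac{\partial(\mathbf x_t)_i}{\partial p}=te^{-2tp}\ge te^{-p/2}.$$

So $(\mathbf x_t-\theta\mathbf y)_i$ is nondecreasing in $p$, and

$$\mathbf 0\le\mathbf x_t-\theta\mathbf y\le(\ell_t-\theta\ell)\mathbf 1.$$

Let $\lambda=(1-\ell_t)/(1-\theta\ell)$. Since $\theta\ell\le\ell_t\le\frac16$, we have $\lambda\in[\frac56,1]$. Furthermore,

$$\mathbf 1-\mathbf x_t\ge(\mathbf 1-\theta\mathbf y)-(1-\lambda)(1-\theta\ell)\mathbf 1\ge\lambda(\mathbf 1-\theta\mathbf y).$$

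By (6), $\Phi(\mathbf x_t,\frac12\mathbf 1)\ge\lambda\Phi(\theta\mathbf y,\frac12\mathbf 1)$. Together with (8) and $\lambda\theta\ge\frac54t$, this proves the claim. ∎

Now let $\phi(t)=f(\mathbf x_t)$ and $E(t)=\langle\nabla f(\mathbf x_t)\odot\mathbf d_t,\mathbf o-\mathbf p\rangle$. For $\mathbf w\ge\mathbf x$, up-concavity gives

$$\Phi(\mathbf x,\mathbf w)\le f(\mathbf x)+\langle\nabla f(\mathbf x),\mathbf o\odot(\mathbf w-\mathbf x)\rangle.$$

For $t<\delta$, apply this with $\mathbf w=\frac12\mathbf 1$ and use Claim 13. For $t>\delta$, apply it with $\mathbf w=\mathbf 1$ and use (7). We obtain

$$\phi'+2\phi+E\ge\tfrac12(1+e^{-2t})f^\circ+\tfrac54t\,\Xi\qquad(t<\delta),$$

$$\phi'+\phi+E\ge e^{-t}\cosh(\delta)\,f^\circ\qquad(t>\delta).$$

Multiply by $\omega$, so that both left-hand sides become $(\omega\phi)'+\omega E$. For $T\ge\delta$, the right-hand sides integrate over $[0,T]$ to

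$$\big(T\cosh\delta-\tfrac45J\big)f^\circ+J\,\Xi.$$

Using $\phi(0)\ge0$ and the definition of $\Xi$, we get

$$e^T\phi(T)+\int_0^T\omega E\,dt\ \ge\ \big(T\cosh\delta-\tfrac{21}{20}J\big)f^\circ+J\phi(\tfrac23).\tag{9}$$

Add (9) at $T=1$ to $\nu$ times (9) at $T=\frac23$. The terms in $\phi(\frac23)$ cancel, because $\nu e^{2/3}=(1+\nu)J$.

The two coefficients of $f^\circ$ in (9) exceed $0.9945$ and $0.6566$, and $\nu>0.0095$. Hence

$$e\big(\phi(1)+\langle\mathbf h(\mathbf p),\mathbf o-\mathbf p\rangle\big)\ge1.0007\,f^\circ.$$

Since $1.0007/e>0.368$, the lemma follows. ∎

### C.2 Proof of Theorem 12

All queried points and the output lie on feasible paths.

The scalar weight in (2), including the factor $1/e$, is at most one. Also $\mathbf 0\le\mathbf d_t\le\mathbf 1$ and $\|\mathbf x_t-\mathbf x_{t'}\|\le D|t-t'|$. Therefore

$$\|\mathbf h^j\|\le\Lambda,\qquad\|\mathbf h^j-\mathbf h(\mathbf p^j)\|\le LD/K.$$

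As in Zinkevich (2003), non-expansiveness of the projection gives

$$2\eta\langle\mathbf h^j,\mathbf x^*-\mathbf p^j\rangle\le\|\mathbf p^j-\mathbf x^*\|^2-\|\mathbf p^{j+1}-\mathbf x^*\|^2+\eta^2\Lambda^2.$$

Summing over $j$ and substituting $\eta$, we find

$$\frac1K\sum_{j=0}^{K-1}\langle\mathbf h(\mathbf p^j),\mathbf x^*-\mathbf p^j\rangle\le\frac{\Lambda D}{\sqrt K}+\frac{LD^2}{K}.$$

Apply Lemma 11 with $\mathbf o=\mathbf x^*$ and $\mathbf p=\mathbf p^j$, and average over $j$. The best candidate is at least as good as the average, which proves the theorem. ∎
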